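\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\alg{\mathcal{A}}
\def\blg{\mathcal{B}}
\def\modu{\mathcal{M}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\T{\mathcal{T}}
\def\hil{\mathcal{H}}
\def\C{\mathbb{C}}
\def\ball{\mathbb{B}}
\def\E{\mathrm{E}}
\def\re{\operatorname{Re}}
\def\ip#1{\langle #1\rangle}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\title{How Much Does the $C^*$-algebra Help?\\ Sharp Separations for Deep RKHM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep RKHM composes functions from reproducing kernel Hilbert modules over a $C^*$-algebra $\alg$. It was introduced in the expectation that the product of $\alg$ makes deep kernel methods more powerful. We prove this and determine the largest possible gain. We construct a class of functions for which the sample size of the best norm-based generalization guarantee is $\Theta(1)$ for deep RKHMs over $d$ by $d$ matrices, $\Theta(d)$ for deep RKHMs over circulant matrices, $\Theta(d^2)$ for deep models with separable kernels, and $\exp(\Theta(d^2))$ for shallow kernel methods. The competing models may use any kernel of their type, and the deep ones may have any width and depth. For every finite-dimensional $\alg$, we show that replacing a deep RKHM of sample size $n$ by a shallow model requires norm $\exp(\Theta(n\dim\alg))$ in the worst case. For convolutions, an exponential separation is achieved by a polynomial-time learning algorithm. Generalization bounds based on Perron--Frobenius operators are exponentially loose on these classes for every choice of kernels.
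\end{abstract}

\section{Introduction}
Deep kernel methods build a predictor by composing functions from reproducing kernel spaces~\cite{cho09,bohn19,laforgue19}. The layers usually belong to vector-valued RKHSs (vvRKHSs) with separable kernels, that is, scalar kernels multiplied by a fixed matrix. Hashimoto, Ikeda, and Kadri~\cite{hik23} proposed to take them from reproducing kernel Hilbert $C^*$-modules (RKHMs). Kernels, coefficients, and hidden representations then belong to a $C^*$-algebra $\alg$, and the product of $\alg$ becomes an operation of the network. For circulant matrices, this operation is convolution.

The main motivation for this proposal is that the product structure should make the model more powerful without harming generalization~\cite{hik23,hik24}. The evidence in~\cite{hik23} consists of experiments and a comparison of two upper bounds. Such a comparison does not exclude that a shallow model, or a deep model with separable kernels, does equally well once its kernel is chosen properly. It also does not tell us whether noncommutativity matters. In addition, the analysis relies on Perron--Frobenius operators, whose well-definedness is verified there for separable kernels. Other kernels are left for future work.

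In this paper, we compare models over different algebras while allowing each model its best kernel and its best architecture. For a class $\T$ of target functions, let $n_\alg(\T)$ be the smallest sample size at which some deep model over $\alg$ that approximates $\T$ has a norm-based generalization guarantee. Let $\Gamma(\T)$ be the smallest norm with which some shallow kernel method approximates $\T$. Precise definitions are given in Section~\ref{sec:model}. We prove
\begin{equation}\label{eq:law}
\log\Gamma(\T)\le C\,n_\alg(\T)\dim\alg ,
\end{equation}
and we show that this inequality is sharp, up to the constant, for every finite-dimensional $C^*$-algebra. Since the left-hand side does not involve $\alg$, sharpness for one algebra gives lower bounds for all the other algebras. Table~\ref{tab:main} shows the outcome for the matrix algebra.

We obtain the following results.
\begin{itemize}
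\item We construct two-layer deep RKHMs whose sample size is independent of $\alg$, whereas every shallow kernel method needs a norm exponential in $\dim\alg$.
\item We prove the matching converse~\eqref{eq:law} with no assumption on the depth, width, or smoothness of the upper layers. Together, the two results separate deep RKHMs from deep separable vvRKHSs, and the matrix algebra from its commutative subalgebras.
\item For circulant matrices, we give an exponential separation in which the deep model is evaluated and learned in polynomial time.
\end{itemize}
To our knowledge, these are the first lower bounds establishing an advantage of deep RKHM over other deep kernel methods.

\begin{table}[t]
\centering
\begin{tabular}{l|l|c}
Model & First kernel & Sample size\\
\hline
Deep RKHM & $\C^{d\times d}$-valued & $\Theta(1)$\\
Deep RKHM & $Circ(d)$-valued & $\Theta(d)$\\
Deep RKHS or vvRKHS & scalar or separable & $\Theta(d^2)$\\
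Shallow kernel method & arbitrary & $\exp(\Theta(d^2))$
\end{tabular}
\caption{Optimal sample sizes of norm-based guarantees for one class $\T$ (Theorem~\ref{thm:main} with $w=1$). The first three rows show $n_\alg(\T)$, and the last row shows $\Gamma(\T)^2$.}
\label{tab:main}
\end{table}

\section{Preliminaries}
\subsection{Finite-dimensional $C^*$-algebra}
All $C^*$-algebras in this paper are finite-dimensional. We identify $\alg$ with $\bigoplus_{b=1}^M\C^{m_b\times m_b}$, and we write $a_b$ for the $b$th block of $a\in\alg$. We use the tracial state
\[
\tau(a)=\frac1{\dim\alg}\sum_{b=1}^Mm_b\operatorname{tr}a_b,\qquad \dim\alg=\sum_{b=1}^Mm_b^2 .
\]

\begin{example}
The algebra $\C^{d\times d}$ has one block and dimension $d^2$. The Fourier transform identifies the algebra $Circ(d)$ of circulant matrices with $\C^d$, which has $d$ blocks and dimension $d$.
\end{example}

Let $\alg^w$ be the Hilbert $\alg$-module of columns with $\ip{z,z'}=z^*z'$, and let $e_1,\ldots,e_w$ be its standard basis. An element $z$ is a tuple of matrices $z_b\in\C^{wm_b\times m_b}$, and $\Vert z\Vert=\max_b\Vert z_b\Vert$, where matrices carry the operator norm. The closed unit ball is denoted by $\ball(\alg^w)$. We put $|z|=(z^*z)^{1/2}$ and call $z$ an isometry if $z^*z=1$.

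On any Hilbert $\alg$-module, we have the real inner product and norm
\[
(u,u')=\re\tau(\ip{u,u'}),\qquad \Vert u\Vert_\tau=(u,u)^{1/2}\le\Vert u\Vert .
\]
A bounded $\alg$-linear map $W$ satisfies $\ip{Wu,Wu}\le\Vert W\Vert^2\ip{u,u}$~\cite{lance95}. Hence, an adjointable contraction and its adjoint are also contractions for $\Vert\cdot\Vert_\tau$.

\subsection{RKHM and Rademacher complexity}
An $\alg$-valued positive definite kernel $k$ on a set $\mathcal X$ determines an RKHM $\modu_k$ and a feature map $\phi$. They satisfy $k(x,y)=\ip{\phi(x),\phi(y)}$ and $f(x)=\ip{\phi(x),f}$ for $f\in\modu_k$; see~\cite{hik23,hik23a}. We call $k$ \emph{normalized} if $\Vert k(x,x)\Vert\le1$ for all $x$. An example is the \emph{linear kernel} $k(x,y)=x^*y$ on $\ball(\alg^v)$, for which $\modu_k=\alg^v$ and $\phi(x)=x$. The RKHS of a real-valued kernel $K$ is denoted by $\hil_K$.

For a class $\F$ of real-valued functions and $\mathbf x=(x_1,\ldots,x_n)$, let
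\[
\hat R_n(\mathbf x,\F)=\E\bigg[\sup_{F\in\F}\frac1n\sum_{i=1}^n\sigma_iF(x_i)\bigg],
\]
where the $\sigma_i$ are independent uniform signs. This quantity controls the generalization error for bounded Lipschitz losses~\cite{bartlett02}.

\paragraph{Notation}
The letters $c$ and $C$ in estimates denote positive absolute constants, and $\asymp$ denotes equality up to such constants. A class $\F$ \emph{$\delta$-covers} a class $\T$ if every function in $\T$ is within uniform distance $\delta$ of a function in $\F$. Proofs are collected in Appendix~\ref{ap:proofs}.

\section{Deep RKHM and Its Sample Size}\label{sec:model}
We split a deep model into its first layer and the remaining layers. A first layer with $w$ channels consists of $f^1,\ldots,f^w\in\modu_k$. We identify it with the operator
\[
W:\modu_k\to\alg^w,\qquad Wu=(\ip{f^r,u})_{r=1}^w ,
\]
so that $W\phi(x)=(f^r(x)^*)_{r=1}^w$. For $w=1$, we have $\Vert W\Vert=\Vert f^1\Vert_{\modu_k}$. The remaining layers and a scalar readout form a \emph{head}, which may be any Borel function $g:\alg^w\to[-1,1]$. For a nonempty set $\G$ of heads, possibly with different values of $w$, we set
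\[
\F(k,\G,B)=\{x\mapsto g(W\phi(x))\mid g\in\G,\ \Vert W\Vert\le B\},\qquad
R_n(\G,B)=\sup_{k,\mathbf x}\hat R_n(\mathbf x,\F(k,\G,B)).
\]
The supremum is over all normalized $\alg$-valued kernels on all sets and over all samples of size $n$. Thus, $R_n(\G,B)$ is the best Rademacher bound that uses the first kernel only through $\Vert k(x,x)\Vert\le1$. This is what we mean by a norm-based guarantee.

\begin{example}
A composition $f_L\circ\cdots\circ f_1$ of functions in RKHMs, as in~\cite{hik23}, has $w=1$ and the head $g(z)=\re p^*(f_L\circ\cdots\circ f_2)(z^*)p$, clipped to $[-1,1]$. Here, $p$ is a unit vector. The depth, the kernels $k_2,\ldots,k_L$, and the constraints on $f_2,\ldots,f_L$ are all part of $\G$. Unlike~\cite{hik23}, we allow complex hidden representations and do not assume that Perron--Frobenius operators are bounded.
\end{example}

Models with a separable first kernel are models over $\C$, whatever the size of their matrices.

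\begin{lemma}\label{lem:separable}
Let $a\in\alg$ satisfy $0\le a\le1$, and let $\G$ be a set of heads over $\alg$. There is a set $\G'$ of heads over $\C$ such that $\F(\tilde ka,\G,B)=\F(\tilde k,\G',B)$ for every normalized scalar kernel $\tilde k$ and every $B>0$.
\end{lemma}

We fix $\epsilon_0=10^{-4}$ and $B_0=128/129$.

\begin{definition}[Sample size over $\alg$]\label{def:deep}
Let $\T$ be a class of functions from $\mathcal X$ to $[-1,1]$. We denote by $n_\alg(\T)$ the smallest $n\ge1$ for which there are a normalized $\alg$-valued kernel $k$ on $\mathcal X$ and a set $\G$ of heads such that $R_n(\G,1)\le\epsilon_0$ and $\F(k,\G,B_0)$ $\frac15$-covers $\T$. If there is no such $n$, we put $n_\alg(\T)=\infty$.
\end{definition}

\begin{definition}[Shallow norm]
We denote by $\Gamma(\T)$ the infimum of all $R$ for which there is a normalized real-valued kernel $K$ on $\mathcal X$ such that $\{h\in\hil_K\mid\Vert h\Vert_{\hil_K}\le R\}$ $\frac12$-covers $\T$.
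\end{definition}

\begin{remark}
The norm-based Rademacher bound for an RKHS ball of radius $R$ is $R/\sqrt n$. Hence, $\Gamma(\T)^2$ is the order of the sample size for shallow methods. In Definition~\ref{def:deep}, the guarantee must hold for a radius slightly larger than the one used for approximation. Theorem~\ref{thm:converse} shows how the converse depends on this slack. Any smaller fixed $\epsilon_0$ gives the same orders below.
\end{remark}

\section{Power of the Product Structure}\label{sec:main}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $N_0$ for which the following statements hold.
\begin{enumerate}
\item For every class $\T$ and every $C^*$-algebra $\blg$, we have $\log\Gamma(\T)\le C\,n_\blg(\T)\dim\blg$.
\item For every $C^*$-algebra $\alg$ and every integer $w\ge1$ with $w\dim\alg\ge N_0$, there is a class $\T$ such that
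\[
n_\alg(\T)\asymp w,\qquad n_\C(\T)\asymp w\dim\alg,\qquad \log\Gamma(\T)\asymp w\dim\alg .
\]
This class satisfies $n_\blg(\T)\ge cw\dim\alg/\dim\blg$ for every $C^*$-algebra $\blg$. If $\alg=\C^{d\times d}$, it also satisfies $n_{Circ(d)}(\T)\asymp wd$.
\end{enumerate}
\end{theorem}

A commutative $C^*$-subalgebra of $\C^{d\times d}$ has dimension at most $d$. Therefore, on this class, passing to any commutative subalgebra multiplies the sample size by at least $cd$. Additional layers or channels cannot remove this loss. We derive Theorem~\ref{thm:main} from a separation and its converse.

\subsection{Separation from shallow kernel methods}
For a head $g$ on $\alg^w$ and a unitary $U\in\alg^{w\times w}$, let $F_U(x)=g(B_0Ux)$ for $x\in\ball(\alg^w)$. The class $\T_g$ of these functions is contained in $\F(k,\{g\},B_0)$, where $k$ is the linear kernel.

\begin{theorem}\label{thm:separation}
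Let $w\ge1$ and $N=w\dim\alg$. There is a Lipschitz head $g$ on $\alg^w$ with the following properties.
\begin{enumerate}
\item For $n\ge w$, we have $R_n(\{g\},1)\le C\sqrt{w/n}\,\log^{3/2}(\mathrm en/w)$.
\item There are probability measures $\mu_U$ with $F_U=\pm1$ $\mu_U$-almost surely such that the following holds. For every normalized Borel kernel $K$ whose RKHS has a countable orthonormal basis, some $U$ satisfies
\begin{equation}\label{eq:corr}
\bigg|\int F_Uh\,\mathrm d\mu_U\bigg|\le13\sqrt N\,\mathrm e^{-N/256}\,\Vert h\Vert_{\hil_K}\qquad\text{for all }h\in\hil_K .
\end{equation}
\item We have $\Gamma(\T_g)\ge\mathrm e^{N/256}/(26\sqrt N)$.
\end{enumerate}
\end{theorem}

The first bound does not depend on $\alg$. By the second, a shallow model needs exponential norm even to have constant correlation with the labels.

\begin{remark}
For $w=1$, each $F_U$ is a two-layer deep RKHM. The kernels are $k_1(x,y)=x^*y$ and $k_2(z,y)=g(z^*)g(y^*)1$. Both layers have RKHM norm at most $1$.
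\end{remark}

The head decodes an error-correcting code and returns a sign attached to the codeword. We use codes that have few approximate symmetries.

\begin{definition}[Rigid code]
Vectors $c_1,\ldots,c_Q\in\blg^v$ with $\Vert c_j\Vert_\tau=1$ form a \emph{rigid code} if they satisfy the following conditions:
\begin{enumerate}
\item[(R1)] $(c_j,c_l)\le1/2$ for $j\ne l$.
\item[(R2)] No contraction $T\in\blg^{v\times v}$ satisfies $(Tc_j,c_l)\ge1/2$ for $400v$ ordered pairs of indices $j,l$ whose $800v$ entries are all distinct.
\end{enumerate}
\end{definition}

Let $\psi(\theta)=\min\{1,\max\{0,128\theta-124\}\}$. For signs $s_1,\ldots,s_Q$, we define
\begin{equation}\label{eq:head}
g(z)=\sum_{j=1}^Qs_j\psi((c_j,z)),
\end{equation}
clipped to $[-1,1]$. If $\Vert z\Vert_\tau\le1$ and the $j$th term is nonzero, then $(c_j,z)>31/32$, and so $\Vert z-c_j\Vert_\tau<1/4$. By (R1), distinct codewords are at distance at least $1$. Thus, at most one term is nonzero for such $z$, and the clipping has no effect.

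\begin{lemma}\label{lem:rigid}
For a rigid code in $\blg^v$ and arbitrary signs, the head~\eqref{eq:head} satisfies $R_n(\{g\},1)\le C\sqrt{v/n}\,\log^{3/2}(\mathrm en/v)$ for $n\ge v$.
\end{lemma}

The key point is that two first layers decode the same inputs to the same codewords, apart from $O(v)$ exceptional codewords. Once the decoding is fixed, the model is a Lipschitz function of a linear predictor.

To obtain all rows of Table~\ref{tab:main} for one class, we view the same code over several algebras. We use the following \emph{flattenings} $J:\alg^w\to\blg^v$:
\begin{itemize}
\item the identity, with $\blg=\alg$ and $v=w$;
\item the coordinates in an orthonormal basis for $\tau(z^*z')$, with $\blg=\C$ and $v=N$;
\item if $\alg=\C^{d\times d}$, the map sending $z\in\C^{wd\times d}$ to the tuple of its $d$ columns, with $\blg=\C^d$ and $v=wd$.
\end{itemize}
Each $J$ is a linear bijection preserving $(\cdot,\cdot)$, and $v\dim\blg=N$. It maps $\ball(\alg^w)$ into $\ball(\blg^v)$, and $JUJ^{-1}$ is a unitary in $\blg^{v\times v}$ for every unitary $U\in\alg^{w\times w}$.

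\begin{lemma}\label{lem:exist}
There are $Q=\lfloor\mathrm e^{N/128}\rfloor$ isometries $c_1,\ldots,c_Q\in\alg^w$ such that $Jc_1,\ldots,Jc_Q$ form a rigid code for each flattening $J$.
\end{lemma}

\begin{lemma}\label{lem:signs}
For the code in Lemma~\ref{lem:exist}, there are signs for which the head~\eqref{eq:head} has properties 2 and 3 of Theorem~\ref{thm:separation}.
\end{lemma}

\subsection{Optimality of the separation}
We next show that no deep model over $\alg$ achieves a larger separation.

\begin{theorem}\label{thm:converse}
Let $B>0$ and $0<\eta\le1$, and assume $R_n(\G,(1+\eta)B)\le\epsilon$ for some $n\ge1$. For a normalized $\alg$-valued kernel $k$, let
\[
K(x,y)=\frac1{2-\re\tau(k(x,y))}.
\]
Then, for every $F\in\F(k,\G,B)$, there is $h\in\hil_K$ such that
\[
\sup_x|F(x)-h(x)|\le\frac{22\epsilon}\eta,\qquad
\Vert h\Vert_{\hil_K}\le\sqrt2\exp\bigg(\frac{256\,n\dim\alg}{\eta^2}\bigg).
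\]
\end{theorem}

The hypothesis enters through the following lemma. It bounds the average sensitivity of a head along any family of directions that is bounded in the operator order.

\begin{lemma}\label{lem:sens}
Let $g$ be a head on $\alg^w$, let $\alpha,\beta>0$, and put $\omega(\xi)=\sup_{\Vert a\Vert\le\alpha}|g(a+\xi)-g(a)|$. If $\xi_1,\ldots,\xi_n\in\alg^w$ satisfy $\sum_{i=1}^n\xi_i\xi_i^*\le\beta^2I$, then
\[
\frac1n\sum_{i=1}^n\omega(\xi_i)\le2R_n(\{g\},\alpha+\beta).
\]
\end{lemma}

We apply Lemma~\ref{lem:sens} three times. The first application reduces the head to $n$ channels. The second shows that it is stable under truncated Gaussian noise, because $n$ copies of the noise can be coupled to be mutually orthogonal. The third handles the blocks in which the noise is too large, by coupling $n$ copies of the set of such blocks to be disjoint. This last step avoids a loss logarithmic in the number of blocks.

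\section{Learning Convolutional Deep RKHMs}\label{sec:learning}
The head in Theorem~\ref{thm:separation} has exponentially many terms. For $\alg=Circ(d)$, we can replace the random code by a linear code and obtain an efficient model. With the linear kernel and $w=1$, the first layer is convolution with one learned filter. Running times below count arithmetic operations and evaluations of $k$.

\begin{theorem}\label{thm:efficient}
Let $\alg=Circ(d)$ with $d$ sufficiently large. There is a head $g$ on $\alg$, specified by $d$ bits and computable in time polynomial in $d$ on $\ball(\alg)$, with the following properties.
\begin{enumerate}
\item We have $R_n(\{g\},1)\le Cn^{-1/2}\log^{3/2}(\mathrm en)$.
\item For every $\epsilon\in(0,1)$, there is a learning algorithm whose sample size depends only on $\epsilon$ and whose running time is $C_\epsilon\,\mathrm{poly}(d)$. For every normalized $k$ and every distribution of $(x,y)$ with $|y|\le1$, its output $h$ satisfies, with probability at least $1-\epsilon$,
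\[
\E|h(x)-y|\le\inf_{F\in\F(k,\{g\},1)}\E|F(x)-y|+\epsilon .
\]
\item For every normalized real-valued kernel $K$ on $\ball(\alg)$, there are a unitary $u\in\alg$ and a finitely supported probability measure $\mu$ such that $g(ux)=\pm1$ on its support and
\[
\bigg|\int g(ux)h(x)\,\mathrm d\mu(x)\bigg|\le\mathrm e^{-cd}\Vert h\Vert_{\hil_K}\qquad\text{for all }h\in\hil_K .
\]
\end{enumerate}
\end{theorem}

The algorithm learns a kernel from the data. It takes a sample point $x_0$, aligns every other input $x$ with it by decoding the $\alg$-valued inner product $k(x_0,x)$, and applies a kernel method to the aligned inputs.

\section{Connection and Comparison with Existing Studies}
\subsection{Connection with Perron--Frobenius operators}
The bound in~\cite{hik23} is proportional to $B_1\cdots B_L$. Here, $B_L$ bounds $\Vert f_L\Vert$, and for $j<L$, $B_j$ bounds the norm of the Perron--Frobenius operator defined by $P_{f_j}\phi_j(x)=\phi_{j+1}(f_j(x))$. The factorization used to prove that bound also limits it.

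\begin{proposition}\label{prop:pf}
Consider deep RKHMs $f=f_L\circ\cdots\circ f_1$ over a matrix algebra, with fixed kernels and normalized $k_1$, that satisfy $\Vert P_{f_{L-1}}\cdots P_{f_1}\Vert\,\Vert f_L\Vert\le R$. Let $p$ be a unit vector. If the functions $x\mapsto\re p^*f(x)p$ $\frac12$-cover $\T$, then $R\ge\Gamma(\T)$.
\end{proposition}

For the class in Table~\ref{tab:main}, this gives $B_1\cdots B_L\ge\mathrm e^{cd^2}$, although a constant sample size suffices. Related operator-theoretic bounds have been developed in~\cite{hashimoto25,mbd26}. Mohammadigohari~\cite{m26} shows that a product of layerwise norms can lose an exponential factor because layers may cancel. The loss here persists for the norm of the whole product and for the best choice of kernels.

\subsection{Connection with CNN}
Li, Zhang, and Arora~\cite{lza21} separate convolutional from fully connected networks. Their lower bound concerns training algorithms that are equivariant under rotations of the raw input; see also~\cite{ab22}. Our lower bounds concern norm-based guarantees, and the competing model may first transform the input by any kernel over its algebra. They also distinguish different kinds of weight sharing. In the Fourier domain, a layer over $Circ(d)$ acts on $d$ components with separate weights. A layer over $\C^{d\times d}$ applies the same weights to $d$ columns. Theorem~\ref{thm:main} shows that the latter structure can save a further factor of order $d$.

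\subsection{Comparison to kernel relaxations and margin complexity}
The function $1/(2-\theta)$ defining $K$ in Theorem~\ref{thm:converse} is taken from Shalev-Shwartz, Shamir, and Sridharan~\cite{sss11}, who used it to learn halfspaces. Later relaxations cover fully connected and convolutional networks by expanding particular activation functions~\cite{zlj16,zlw17}. Theorem~\ref{thm:converse} starts from a generalization bound instead and identifies the dependence on the algebra. Width-independent generalization under operator and Frobenius norm constraints is studied in~\cite{vss22,ms23}. Our use of a separate input direction for each sample in Lemma~\ref{lem:sens}, and our reduction to a few channels, have precedents in the shattering construction and the low-rank truncation of Magen and Shamir~\cite{ms23}.

The quantity $\Gamma$ is an approximate factorization norm, closely related to margin complexity~\cite{lmss07}. Classes of small VC dimension without large-margin embeddings have long been known~\cite{bes02}. Theorem~\ref{thm:separation} requires more: the complexity must stay small when the first layer ranges over the entire unit ball of an arbitrary RKHM. By Theorem~\ref{thm:converse}, this requirement is what ties the separation to $\dim\alg$. We bound correlations by an operator norm, following the spectral method for margins~\cite{forster02}. The use of a linear code and noise to obstruct Hilbert space embeddings is inspired by Khot and Naor~\cite{kn06}.

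\section{Conclusion and Limitations}
We determined the largest gain that the product structure gives to deep kernel methods over shallow ones. A deep RKHM of sample size $n$ can require shallow norm $\exp(\Theta(n\dim\alg))$, and it never requires more. This also gives a class with sharp gaps among matrix-valued, circulant, and separable kernels at arbitrary depth.

The extremal heads are built from codes, and we do not claim that common data sets exhibit these gaps. The lower bounds concern norms and norm-based guarantees; they do not cover every estimator that uses a kernel. The kernel may depend on the target class, but it is fixed before the input distribution. This order is necessary: for a fixed distribution, the entropy bound in (F3) below gives a finite $L^2$ cover of our class whose size is independent of $\alg$. Our constants are not optimized. Finally, our efficient construction is commutative. Whether a polynomial-time learner can achieve the $\exp(\Omega(d^2))$ separation over $\C^{d\times d}$ remains open.

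\appendix
\section{Proofs}\label{ap:proofs}
We say that $\F$ \emph{$\epsilon$-shatters} $x_1,\ldots,x_n$ if there are thresholds $y_i$ such that, for every $\sigma\in\{\pm1\}^n$, some $F\in\F$ satisfies $\sigma_i(F(x_i)-y_i)\ge\epsilon$ for all $i$. In this case, $\hat R_n(\mathbf x,\F)\ge\epsilon$. We use the following standard facts.

\begin{itemize}
\item[(F1)] A function $h$ belongs to $\hil_K$ with norm at most $R$ if and only if $|\sum_i\lambda_ih(x_i)|^2\le R^2\sum_{i,l}\lambda_i\lambda_lK(x_i,x_l)$ for all finite families of points $x_i$ and real numbers $\lambda_i$.

\item[(F2)] Let $\psi$ be $\Lambda$-Lipschitz with $\psi(0)=0$, and let $u_1,\ldots,u_n$ lie in the unit ball of a real Hilbert space. The contraction principle~\cite[Theorem 4.12]{lt91} gives
\[
\E\sup_{\Vert y\Vert\le R}\Big|\sum_{i=1}^n\sigma_i\psi((y,u_i))\Big|^2\le4\Lambda^2R^2n .
\]

\item[(F3)] Suppose that a class of $[-1,1]$-valued functions $\epsilon$-shatters at most $Cv/\epsilon^2$ points for each $\epsilon\in(0,1]$. By~\cite[Theorem 1]{mv03}, its $L^2$ entropy at scale $\theta\in(0,1)$ is at most $Cv\theta^{-2}\log(2/\theta)$ for every probability measure. For $n\ge v$, Dudley's integral truncated at $\sqrt{v/n}$ then gives
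\[
\hat R_n\le4\sqrt{\frac vn}+C\sqrt{\frac vn}\int_{\sqrt{v/n}}^1\frac{\sqrt{\log(2/\theta)}}\theta\,\mathrm d\theta\le C\sqrt{\frac vn}\log^{3/2}\frac{\mathrm en}v .
\]

\item[(F4)] An $m'$ by $m$ matrix $G$ of independent real standard Gaussians satisfies $\Pr(\Vert G\Vert>\sqrt{m'}+\sqrt m+\theta)\le\mathrm e^{-\theta^2/2}$ for $\theta>0$~\cite{ds01}.

\item[(F5)] For $p\ge2$, the Schatten norm satisfies $\E\Vert\sum_j\sigma_jT_j\Vert_p^2\le(p-1)\sum_j\Vert T_j\Vert_p^2$. This follows by iterating the uniform smoothness inequality of~\cite{bcl94}.
\end{itemize}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:separable}}]
Let $\hil$ and $\tilde\phi$ be the RKHS and the feature map of $\tilde k$. The RKHM of $\tilde ka$ is the submodule $\hil\otimes\Pi\alg$ of $\hil\otimes\alg$, where $\Pi$ is the support projection of $a$. Its feature map is $\tilde\phi(x)\otimes a^{1/2}$. This submodule is orthogonally complemented. Thus, allowing $f^1,\ldots,f^w$ to range over $\hil\otimes\alg$ gives the same first layers for each norm bound.

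Since $\alg$ is finite-dimensional, these $w$ elements lie in $\hil_0\otimes\alg$ for a subspace $\hil_0$ of some finite dimension $v$. Consequently, if $\Vert W\Vert\le B$, then $W=\Lambda(W'\otimes1)$, where $W':\hil\to\C^v$ has norm at most $B$ and $\Lambda\in\alg^{w\times v}$ is a contraction. Conversely, every such product has norm at most $B$. We take $\G'$ to be the set of all heads $z\mapsto g(\Lambda(z\otimes a^{1/2}))$ with $g\in\G$, $v\ge1$, and $\Vert\Lambda\Vert\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rigid}}]
Let $k$ be a normalized $\blg$-valued kernel, and suppose that $\F(k,\{g\},1)$ $\epsilon$-shatters $x_1,\ldots,x_n$. By (F3), it suffices to show $n\le Cv/\epsilon^2$.

Put $u_i=\phi(x_i)$. We say that a contraction $W$ \emph{decodes} $i$ to $j$ if $(c_j,Wu_i)>31/32$. Since $(c_j,Wu_i)=(W^*c_j,u_i)$, this implies
\begin{equation}\label{eq:close}
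\Vert Wu_i-c_j\Vert_\tau<1/4,\qquad\Vert u_i-W^*c_j\Vert_\tau<1/4 .
\end{equation}
In the definition of shattering, choose $\sigma_i=1$ if $y_i\ge0$ and $\sigma_i=-1$ otherwise. The resulting function is nonzero at every $x_i$. Thus, some contraction $W_0$ decodes every $i$ to an index $j(i)$. Let $I_j=\{i\mid j(i)=j\}$.

Let $W$ be any contraction, and suppose it decodes $i$ to $l$ and $i'$ to $l'$. If $j(i)=j(i')$, then~\eqref{eq:close} for $W_0$ gives $\Vert u_i-u_{i'}\Vert_\tau<1/2$. Then,~\eqref{eq:close} for $W$ gives $\Vert c_l-c_{l'}\Vert_\tau<1$, so $l=l'$. Exchanging $W$ and $W_0$ proves the converse. Hence, $W$ determines an injective map $j\mapsto l(j)$ on the set of $j$ for which it decodes some member of $I_j$. Let $D_W$ be the set of such $j$ with $l(j)\ne j$. For $j\in D_W$ and a decoded $i\in I_j$, we have
\[
\Vert WW_0^*c_j-c_{l(j)}\Vert_\tau\le\Vert W_0^*c_j-u_i\Vert_\tau+\Vert Wu_i-c_{l(j)}\Vert_\tau<1/2 .
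\]
Therefore, $(WW_0^*c_j,c_{l(j)})>1/2$. By injectivity, each pair $j,l(j)$ shares an index with at most two other such pairs. We can thus select at least $|D_W|/3$ disjoint pairs. Applying (R2) to $T=WW_0^*$, we obtain $|D_W|\le1200v$.

For all $i\in I_j$, we have $g(Wu_i)=s_l\psi((W^*c_l,u_i))$, where $l=l(j)$ if $j\in D_W$ and $l=j$ otherwise. Let
\[
Z_j=\sup_{\Vert y\Vert_\tau\le1}\Big|\sum_{i\in I_j}\sigma_i\psi((y,u_i))\Big| .
\]
Replacing $l(j)$ by $j$ on $I_j$ changes the Rademacher sum by at most $2Z_j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:split}
\sum_{i=1}^n\sigma_ig(Wu_i)\le\sum_{i=1}^n\sigma_is_{j(i)}\psi((c_{j(i)},Wu_i))+2\sqrt{1200v}\,\Big(\sum_jZ_j^2\Big)^{1/2}.
\end{equation}
By (F2), we have $\E\sum_jZ_j^2\le256^2n$.

To bound the first term, write $c^1,\ldots,c^v\in\blg$ for the entries of a codeword $c$. Since $\tau$ is a trace,
\[
(c,Wu_i)=\sum_{r=1}^v(f^r,u_i(c^r)^*),\qquad
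\sum_{r=1}^v\Vert u_i(c^r)^*\Vert_\tau^2=\sum_{r=1}^v\tau(c^r\ip{u_i,u_i}(c^r)^*)\le1 .
\]
Moreover, $f^r=W^*e_r$, so $\sum_r\Vert f^r\Vert_\tau^2\le v$. We apply (F2) in the Hilbert direct sum of $v$ copies of $(\modu_k,(\cdot,\cdot))$, absorbing the fixed signs $s_{j(i)}$ into $\sigma_i$. The expected supremum of the first term on the right of~\eqref{eq:split} is then at most $256\sqrt{vn}$. Altogether, $\epsilon n\le C\sqrt{vn}$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:exist}}]
Let $\zeta$ be a centered Gaussian vector in $\alg^w$ with covariance $(2N)^{-1}I$ for $(\cdot,\cdot)$. The entries of $\zeta_b$ are independent complex Gaussians of variance $1/(wm_b)$. In the polar decomposition $\zeta=\gamma|\zeta|$, the isometry $\gamma$ is independent of $|\zeta|$.

By unitary invariance, $\E|\zeta_b|=\alpha_bI$, where $\alpha_b=\E X$ for a uniformly chosen singular value $X$ of $\zeta_b$. A standard complex Gaussian $m'$ by $m$ matrix satisfies $\E\operatorname{tr}(G^*G)^2=m'm(m'+m)$. Thus, $\E X^2=1$ and $\E X^4=1+1/w\le2$. H\"older's inequality $\E X^2\le(\E X)^{2/3}(\E X^4)^{1/3}$ gives $\alpha_b\ge1/\sqrt2$.

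For $a\in\alg^w$, define $a'$ by $a'_b=a_b/\alpha_b$. Then, $\E[(a',\zeta)\mid\gamma]=(a,\gamma)$, and Jensen's inequality gives
\[
\E\,\mathrm e^{(a,\gamma)}\le\E\,\mathrm e^{(a',\zeta)}=\mathrm e^{\Vert a'\Vert_\tau^2/(4N)}\le\mathrm e^{\Vert a\Vert_\tau^2/(2N)} .
\]
Consequently, $\Pr((a,\gamma)\ge\theta)\le\mathrm e^{-N\theta^2/2}$ for $\Vert a\Vert_\tau\le1$ and $\theta>0$.

Let $c_1,\ldots,c_Q$ be independent copies of $\gamma$. Condition (R1) is the same for all flattenings. It fails with probability at most $\frac12Q^2\mathrm e^{-N/8}<1/2$.

Fix a flattening $J$. The space $\blg^{v\times v}$ has real dimension $2vN$, so its unit ball contains a $1/4$-net of size at most $9^{2vN}$. If (R2) fails, a point $T$ of this net satisfies $(J^{-1}TJc_j,c_l)\ge1/4$ for $400v$ disjoint pairs. For fixed $T$ and fixed pairs, these events are independent, and each has probability at most $\mathrm e^{-N/32}$. Hence, (R2) fails with probability at most
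\[
9^{2vN}Q^{800v}\mathrm e^{-400vN/32}\le\exp\big((2\log9-6.25)vN\big)<0.16 .
\]
There are at most three flattenings, and $1/2+3\cdot0.16<1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:signs}}]
Write $\ball=\ball(\alg^w)$. Let $y$ be uniform in $\ball$, and put $z_j=(127c_j+y)/128\in\ball$. We have $(c_j,B_0z_j)\ge126/129\ge125/128$, so $g(B_0z_j)=s_j$. Let $p_{j,U}$ be the Lebesgue density of $U^*z_j$, and let $\mu_U$ have density $Q^{-1}\sum_jp_{j,U}$. Then, $F_U=\pm1$ $\mu_U$-almost surely.

We give the unitary group of $\alg^{w\times w}$ its Haar probability measure. This group acts transitively on the isometries and preserves the uniform distribution on $\ball$. Hence, the density $\lambda=\E_Up_{j,U}$ does not depend on $j$. Define
\[
T_j:L^2(\lambda)\to L^2(\mathrm dU),\qquad T_jh(U)=\int h(x)p_{j,U}(x)\,\mathrm dx .
\]
Jensen's inequality gives $\Vert T_j\Vert\le1$. Since $\alg^w$ has real dimension $2N$, we have $p_{j,U}\le128^{2N}/\operatorname{vol}(\ball)$. Therefore,
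\[
\Vert T_j\Vert_2^2=\int_{\{\lambda>0\}}\frac{\E_U[p_{j,U}(x)^2]}{\lambda(x)}\,\mathrm dx\le128^{2N}\le\mathrm e^{10N}.
\]
All singular values of $T_j$ are at most $1$, so $\Vert T_j\Vert_{10N}\le\mathrm e$. By (F5) and $Q\ge\mathrm e^{N/128}/2$, there are signs for which $T=Q^{-1}\sum_js_jT_j$ satisfies
\[
\Vert T\Vert\le\mathrm e\sqrt{10N/Q}\le13\sqrt N\,\mathrm e^{-N/256}.
\]
For these signs, $Th(U)=\int F_Uh\,\mathrm d\mu_U$. Let $(h_l)$ be an orthonormal basis of $\hil_K$. Then,
\begin{equation}\label{eq:spectral}
\E_U\sup_{\Vert h\Vert_{\hil_K}\le1}|Th(U)|^2=\sum_l\Vert Th_l\Vert_{L^2}^2\le\Vert T\Vert^2\int K(x,x)\lambda(x)\,\mathrm dx\le\Vert T\Vert^2 .
\end{equation}
Thus, some $U$ satisfies~\eqref{eq:corr}.

For property 3, let $K$ be any normalized kernel, not necessarily measurable, whose ball of radius $R$ $\frac12$-covers $\T_g$. Let $\delta>0$. The functions $F_U$ have a common Lipschitz constant, and $\ball$ is compact. Thus, there is a Borel map $\pi:\ball\to\ball$ with finite range such that $|F_U\circ\pi-F_U|\le\delta$ for all $U$. The kernel $K(\pi(x),\pi(y))$ is Borel and has a finite-dimensional RKHS. By (F1), its ball of radius $R$ $(\frac12+\delta)$-covers $\T_g$. Applying~\eqref{eq:corr} to this kernel gives $\frac12-\delta\le13\sqrt N\mathrm e^{-N/256}R$. We let $\delta\to0$.
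\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:separation}}]
Take the code from Lemma~\ref{lem:exist} and the signs from Lemma~\ref{lem:signs}. Property 1 follows from Lemma~\ref{lem:rigid} for the identity flattening.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sens}}]
Put $\rho=\alpha+\beta$, and let $a_1,\ldots,a_n\in\alg^w$ have norm at most $\alpha$. For $\theta\in\{0,1\}^n$, define
\[
x_i=\begin{pmatrix}a_i/\sqrt{\alpha\rho}\\ \sqrt{\beta/\rho}\,e_i\end{pmatrix}\in\alg^{w+n},\qquad
W_\theta=\Big(\sqrt{\alpha\rho}\,I,\ \ \sqrt{\rho/\beta}\,\theta_1\xi_1,\ \ldots,\ \sqrt{\rho/\beta}\,\theta_n\xi_n\Big).
\]
Then, $\Vert x_i\Vert^2\le\alpha/\rho+\beta/\rho=1$ and $W_\theta W_\theta^*\le(\alpha\rho+\beta\rho)I=\rho^2I$. In addition, $W_\theta x_i=a_i+\theta_i\xi_i$. Using the linear kernel and optimizing each $\theta_i$ separately, we obtain
\[
R_n(\{g\},\rho)\ge\E\max_\theta\frac1n\sum_{i=1}^n\sigma_ig(a_i+\theta_i\xi_i)=\frac1{2n}\sum_{i=1}^n|g(a_i+\xi_i)-g(a_i)| .
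\]
Taking the supremum over the $a_i$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:converse}}]
By rescaling the arguments of the heads, we may assume $B=1$. Let $F(x)=g(W\phi(x))$ with $g$ defined on $\alg^w$. Adding channels that $g$ ignores does not change the function class, so we may assume $w\ge n$. Put $\beta=\eta/2$ and $\alpha=1+\beta$. Lemma~\ref{lem:sens} gives
\begin{equation}\label{eq:sens}
\sum_{i=1}^n\xi_i\xi_i^*\le\beta^2I\quad\Longrightarrow\quad\frac1n\sum_{i=1}^n\omega(\xi_i)\le2\epsilon .
\end{equation}

\emph{Step 1: reduction to $n$ channels.}
Call $\xi$ \emph{heavy} if $\Vert\xi\Vert\le\beta$ and $\omega(\xi)>2\epsilon$. If $\xi_i^*\xi_l=0$ for $i\ne l$, then $\Vert\sum_i\xi_i\xi_i^*\Vert=\max_i\Vert\xi_i\Vert^2$. By~\eqref{eq:sens}, a family of mutually orthogonal heavy elements has fewer than $n$ members. Take a maximal such family $(\xi_i)$. In block $b$, the ranges of its members span a space of dimension at most $nm_b$. Hence, there is $V\in\alg^{w\times n}$ with $V^*V=I$ and $VV^*\xi_i=\xi_i$ for all $i$. By maximality, no $\xi$ with $V^*\xi=0$ is heavy.

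For $\Vert z\Vert\le1$, divide the segment from $VV^*z$ to $z$ into $\lceil1/\beta\rceil$ equal steps. The segment lies in the unit ball, and each increment has norm at most $\beta$ and is not heavy. Thus,
\begin{equation}\label{eq:junta}
|g(z)-g_0(V^*z)|\le2\epsilon\lceil1/\beta\rceil,\qquad\text{where }g_0(u)=g(Vu).
\end{equation}
Since $V$ is an isometry,~\eqref{eq:sens} also holds for $g_0$ on $\alg^n$. From now on, $\omega$ refers to $g_0$.

\emph{Step 2: Gaussian smoothing.}
Put $t=64n\dim\alg/\beta^2=256n\dim\alg/\eta^2$. Let $\zeta$ be a centered Gaussian vector in $\alg^n$ with covariance $t^{-1}I$ for $(\cdot,\cdot)$. Its blocks are independent. The real and imaginary parts of the entries of $\zeta_b$ have variance $\beta^2/(64nm_b)$. Applying (F4) with $\theta=2\sqrt{nm_b}$ to each part gives
\begin{equation}\label{eq:tail}
p_b:=\Pr(\Vert\zeta_b\Vert>\beta)\le2\mathrm e^{-2nm_b}\le1/n .
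\end{equation}
Let $\pi(u)$ be obtained from $u\in\alg^n$ by replacing every block of norm larger than $\alpha$ by zero. Define $h_0(u)=\E[g_0(\pi(u+\zeta))]$.

Fix $u$ with $\Vert u\Vert\le1$. Let $S=\{b\mid\Vert\zeta_b\Vert>\beta\}$, and let $\zeta'$ be $\zeta$ with the blocks in $S$ replaced by zero. The law of $\zeta'$ is invariant under unitaries in $\alg^{n\times n}$. Let $U$ be an independent Haar unitary. By the polar decomposition, each $\xi_i=Ue_i|\zeta'|$ has the law of $\zeta'$. Moreover,
\[
\sum_{i=1}^n\xi_i\xi_i^*=U\operatorname{diag}(|\zeta'|^2,\ldots,|\zeta'|^2)U^*\le\beta^2I .
\]
Applying~\eqref{eq:sens} and taking expectations, we obtain
\begin{equation}\label{eq:good}
\E|g_0(u+\zeta')-g_0(u)|\le2\epsilon .
\end{equation}

For a set $S'$ of blocks, let $\nu(S')$ be the supremum of $\omega(\xi)$ over all $\xi$ supported on $S'$ with $\Vert\xi\Vert\le\beta$. If $S_1,\ldots,S_n$ are disjoint, then~\eqref{eq:sens} gives $\sum_i\nu(S_i)\le2n\epsilon$. Independently for each $b$, assign $b$ to at most one of $S_1,\ldots,S_n$, choosing each with probability $p_b$. This is possible by~\eqref{eq:tail}, and each $S_i$ then has the law of $S$. Hence, $\E\nu(S)\le2\epsilon$.

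The points $u+\zeta'$ and $\pi(u+\zeta)$ have norm at most $\alpha\le3/2$ and agree outside $S$. Dividing the segment between them into $\lceil3/\beta\rceil$ equal steps gives
\[
\E|g_0(\pi(u+\zeta))-g_0(u+\zeta')|\le\lceil3/\beta\rceil\,\E\nu(S)\le2\epsilon\lceil3/\beta\rceil .
\]
Let $A=V^*W$ and $h(x)=h_0(A\phi(x))$. Combining the last bound with~\eqref{eq:junta} and~\eqref{eq:good}, we get
\[
|F(x)-h(x)|\le2\epsilon\big(\lceil2/\eta\rceil+1+\lceil6/\eta\rceil\big)\le22\epsilon/\eta .
\]

\emph{Step 3: the norm of $h$.}
Let $L_u(\zeta)=\exp(t(u,\zeta)-t\Vert u\Vert_\tau^2/2)$. A Gaussian change of measure gives $h_0(u)=\E[g_0(\pi(\zeta))L_u(\zeta)]$ and $\E[L_uL_{u'}]=\mathrm e^{t(u,u')}$. Put $\kappa(x,y)=(\phi(x),\phi(y))=\re\tau(k(x,y))$. For real numbers $\lambda_i$, we have
\[
\Big|\sum_i\lambda_ih(x_i)\Big|^2
\le\sum_{i,l}\lambda_i\lambda_l\,\mathrm e^{t(A\phi(x_i),A\phi(x_l))}
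\le\sum_{i,l}\lambda_i\lambda_l\,\mathrm e^{t\kappa(x_i,x_l)}
\le2\mathrm e^{2t}\sum_{i,l}\lambda_i\lambda_lK(x_i,x_l).
\]
The first inequality follows from the Cauchy--Schwarz inequality and $|g_0|\le1$. For the second, the Gram matrix of the $A\phi(x_i)$ is dominated by that of the $\phi(x_i)$ because $A$ is a contraction. By the Schur product theorem, the same holds for all their entrywise powers. The third follows from $K=\sum_{j\ge0}2^{-j-1}\kappa^j$ and $t^j/j!\le2^{-j}\mathrm e^{2t}$. By (F1), $\Vert h\Vert_{\hil_K}\le\sqrt2\,\mathrm e^t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For statement 1, assume $n=n_\blg(\T)<\infty$, and take $k$ and $\G$ as in Definition~\ref{def:deep}. Apply Theorem~\ref{thm:converse} over $\blg$ with $B=B_0$ and $\eta=1/128$. The kernel $K$ is normalized, and the total approximation error is at most $1/5+22\cdot128\,\epsilon_0<1/2$. Thus, $\Gamma(\T)\le\sqrt2\exp(2^{22}n\dim\blg)$.

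For statement 2, let $N=w\dim\alg$ and $\T=\T_g$, where $g$ is built from Lemmas~\ref{lem:exist} and~\ref{lem:signs}. If $N_0$ is large enough, then $\log\Gamma(\T)\ge cN$. By statement 1, we have $n_\blg(\T)\ge cN/\dim\blg$ for every $\blg$.

For the upper bounds, let $J:\alg^w\to\blg^v$ be a flattening. The kernel $k'(x,y)=(Jx)^*(Jy)$ is normalized on $\ball(\alg^w)$. The head $g'=g\circ J^{-1}$ is the head~\eqref{eq:head} of the rigid code $(Jc_j)$. Since $F_U(x)=g'(B_0(JUJ^{-1})Jx)$, we have $\T\subseteq\F(k',\{g'\},B_0)$. Lemma~\ref{lem:rigid} gives $n_\blg(\T)\le Cv=CN/\dim\blg$. The three flattenings yield the claimed orders of $n_\alg(\T)$, $n_\C(\T)$, and $n_{Circ(d)}(\T)$. Finally, statement 1 with $\blg=\alg$ gives $\log\Gamma(\T)\le CN$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:efficient}}]
We identify $\alg$ with $\C^d$ and write binary linear codes as subgroups of $\{\pm1\}^d$. There is an absolute constant $\delta\in(0,1)$ such that, for all large $d$, one can construct in polynomial time a linear code $\mathcal C$ with the following properties. It has at least $2^{\delta d}$ words and minimum Hamming distance at least $\delta d$, and a polynomial-time decoder corrects $\delta d/4$ errors. Justesen codes~\cite{justesen72}, padded with constant coordinates, are an example.

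Put $\rho=\sqrt\delta/4$. Distinct codewords are at $\tau$-distance at least $8\rho$. If $\gamma\in\mathcal C$ and $\Vert z-\gamma\Vert_\tau<2\rho$, then the signs of $\re z$ differ from $\gamma$ in fewer than $4\rho^2d=\delta d/4$ coordinates. Thus, we can decide in polynomial time whether such a codeword exists and find it. We denote it by $\operatorname{dec}(z)$.

Let $\psi_1$ equal $0$ below $1-\rho^2/2$, equal $1$ above $1-\rho^2/4$, and be affine in between. For $S\subseteq\{1,\ldots,d\}$, let $\chi_S(x)=\prod_{b\in S}x_b$. We define
\[
g(z)=\sum_{\gamma\in\mathcal C}\chi_S(\gamma)\psi_1((\gamma,z)),
\]
clipped to $[-1,1]$. The set $S$ is chosen in the proof of property 3. For $\Vert z\Vert_\tau\le1$, a nonzero term requires $\Vert z-\gamma\Vert_\tau<\rho$. Hence, only $\gamma=\operatorname{dec}(z)$ can contribute, and $g(z)$ is computable in polynomial time.

\emph{Alignment.}
Fix $x_0$. If $\gamma(x)=\operatorname{dec}(k(x_0,x))$ exists, put $s(x)=\chi_S(\gamma(x))$ and $\Phi(x)=\phi(x)\gamma(x)$. Otherwise, put $s(x)=0$ and $\Phi(x)=0$. We claim that every $F\in\F(k,\{g\},1)$ with $F(x_0)\ne0$ has the form
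\begin{equation}\label{eq:align}
F(x)=\pm s(x)\psi_1((f',\Phi(x)))\quad\text{for all }x,\qquad\Vert f'\Vert_\tau\le1 .
\end{equation}
Write $F(x)=g(\ip{f,\phi(x)})$ with $\Vert f\Vert\le1$, and let $\gamma_0$ be the codeword contributing at $x_0$. Since $(f\gamma_0,\phi(x_0))>1-\rho^2/2$, we have $\Vert\phi(x_0)-f\gamma_0\Vert_\tau<\rho$. The Cauchy--Schwarz inequality in each coordinate gives
\[
\Vert k(x_0,x)-\gamma_0\ip{f,\phi(x)}\Vert_\tau<\rho\qquad\text{for all }x .
\]
If $\gamma$ contributes at $x$, then $k(x_0,x)$ is within distance less than $2\rho$ of the codeword $\gamma_0\gamma$. Thus, $\gamma(x)$ exists and $\gamma=\gamma_0\gamma(x)$. This proves~\eqref{eq:align} with $f'=f\gamma_0$ and the sign $\chi_S(\gamma_0)$.

\emph{Property 1.}
Suppose that $x_0,x_1,\ldots,x_n$ are $\epsilon$-shattered. Fix the sign at $x_0$ so that it forces $F(x_0)\ne0$. The other $n$ points are then $\epsilon$-shattered by functions of the form~\eqref{eq:align}. By (F2), $\epsilon n\le C\sqrt n$. We apply (F3) with $v=1$.

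\emph{Property 2.}
Choose a polynomial $\sum_ja_j\theta^j$ within $\epsilon/4$ of $\psi_1$ on $[-1,1]$, and put $R=(\sum_j2^{j+1}a_j^2)^{1/2}$. This number depends only on $\epsilon$. The normalized kernel
\[
K_{x_0}(x,x')=\frac{s(x)s(x')}{2-(\Phi(x),\Phi(x'))}
\]
has the feature map $s(x)(2^{-(j+1)/2}\Phi(x)^{\otimes j})_{j\ge0}$. Therefore, its ball of radius $R$ $(\epsilon/4)$-covers the functions~\eqref{eq:align}. The kernel is computable in polynomial time from values of $k$.

The algorithm draws $\lceil4\epsilon^{-1}\log(2/\epsilon)\rceil$ points to be used as $x_0$. On a fresh sample, it minimizes the empirical absolute loss, to accuracy $\epsilon/4$, over the union of the corresponding balls. Fix $F$ whose risk is within $\epsilon/4$ of the infimum. If $\Pr(F(x)\ne0)\le\epsilon/4$, the zero function has risk within $\epsilon/4$ of that of $F$. Otherwise, with probability at least $1-\epsilon/2$, some chosen $x_0$ has $F(x_0)\ne0$, and its ball contains a function uniformly within $\epsilon/4$ of $F$.

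By the Rademacher bound for RKHS balls~\cite{bartlett02} and a union bound, a fresh sample whose size depends only on $\epsilon$ makes all empirical risks accurate to $\epsilon/8$ with probability at least $1-\epsilon/2$. The total excess risk is at most $\epsilon$. After the Gram matrices are computed, the representer theorem leaves convex problems whose number and sizes depend only on $\epsilon$.

\emph{Property 3.}
Let $\mathcal C^\perp=\{S'\mid\chi_{S'}=1\text{ on }\mathcal C\}$, which has at most $2^{d-\delta d}$ elements. Choose $\delta'\in(0,1/2)$ with binary entropy at most $\delta/2$. At most $2^{d-\delta d/2}$ sets are within Hamming distance $\delta'd$ of $\mathcal C^\perp$. We choose $S$ outside these sets. A uniformly random $S$ works with probability at least $1-2^{-\delta d/2}$.

Let $\vartheta=\rho^2/16$. Let $\xi\in\{\pm1\}^d$ have independent coordinates equal to $-1$ with probability $\vartheta$, conditioned on having at most $2\vartheta d$ negative coordinates. By the Chernoff bound, the discarded event has probability at most $\mathrm e^{-\vartheta d/3}$. Let $\gamma$ be independent and uniform in $\mathcal C$. For $u\in\{\pm1\}^d$, let $\mu_u$ be the law of $x=u\gamma\xi$. Since $(\gamma,\gamma\xi)\ge1-\rho^2/4$, we have $g(ux)=\chi_S(\gamma)$. Thus,
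\[
Th(u):=\int g(ux)h(x)\,\mathrm d\mu_u(x)=\E[\chi_S(\gamma)h(u\gamma\xi)]
\]
defines a convolution operator on $L^2(\{\pm1\}^d)$. Its eigenvalue at $\chi_{S'}$ is $\E[\chi_{S\triangle S'}(\gamma)]\,\E[\chi_{S'}(\xi)]$. The first factor vanishes unless $S\triangle S'\in\mathcal C^\perp$, in which case $|S'|>\delta'd$. Hence, for large $d$,
\[
\Vert T\Vert\le(1-2\vartheta)^{\delta'd}+2\mathrm e^{-\vartheta d/3}\le\mathrm e^{-cd}.
\]
We apply~\eqref{eq:spectral} to the restriction of $K$ to $\{\pm1\}^d$, with the uniform measure for both $u$ and $x$. This gives the required $u$ and $\mu=\mu_u$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:pf}}]
Let $P=P_{f_{L-1}}\cdots P_{f_1}$. As observed in~\cite{hik23}, we have $f(x)=\ip{P\phi_1(x),f_L}$. For real numbers $\lambda_i$, put $u=\sum_i\lambda_i\phi_1(x_i)$. The Cauchy--Schwarz inequality for the semi-inner product $p^*\ip{\cdot,\cdot}p$ gives
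\[
\Big|\sum_i\lambda_i\re p^*f(x_i)p\Big|^2\le\Vert f_L\Vert^2\,p^*\ip{Pu,Pu}p\le R^2\sum_{i,l}\lambda_i\lambda_l\re p^*k_1(x_i,x_l)p .
\]
By (F1), all these functions lie in the ball of radius $R$ for the normalized kernel $\re p^*k_1(x,y)p$. Therefore, $\Gamma(\T)\le R$.
\end{proof}

\end{document}
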